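# Random Weighings Are Nearly Optimal for the Coin Weighing Problem with a Spring Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much adaptivity can help in the coin weighing problem with a spring scale. Each of $n$ coins has an unknown weight from a known set of $K$ integers, the weights have an arbitrary joint distribution, and a weighing returns the total weight of a chosen subset. We analyze the strategy that weighs independent, uniformly random subsets. Whatever an adaptive strategy identifies with $T$ weighings, this strategy identifies with high probability from $(2+\varepsilon)T+O_\varepsilon(\ln nK)$ weighings. No non-adaptive strategy achieves a factor below $2$ in general, so the adaptivity gap is exactly $2$. The factor drops to $1$ when the weights are independent, when a known multiset of weights is arranged at random, and when the configuration is uniform given its total weight. For a fixed multiset of nonzero weights, we also give a formula for the coefficient of $\ln n$ in both the average case and the worst case. The formula is asymptotically exact as the coefficient grows.

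## I. Introduction

In the coin weighing (CW) problem with a spring scale, there are $n$ coins of unknown integer weights. A weighing reveals the total weight of a chosen subset, and all weights must be found with few weighings. An *adaptive* strategy chooses each subset after seeing the earlier outcomes. A *non-adaptive* strategy fixes its subsets in advance. Weights in $\{0,1\}$ give quantitative group testing, and general weights give compressed sensing of an integer signal with a binary matrix.

Karimi, Kazemi, Heidarzadeh, and Sprintson [1] posed the average-case problem for weights in $\{0,\dots,k\}$ with a known total $d$. For $d=k=2$, they divided the configurations into types, derived a counting bound for each type, and designed a simple adaptive strategy that comes close to the resulting bound.

Their work raises a general question: how close can a simple strategy come to the best adaptive one, for an arbitrary type or an arbitrary prior? The number of outcomes of a weighing and their probabilities then depend on the arithmetic of the weights. Counting bounds are therefore a poor benchmark, and we compare directly with the unknown optimal strategy.

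### A. Related Work and Applications

For binary weights, the non-adaptive optimum is $(2+o(1))n/\log_2 n$ [2], [3]. Order-optimal strategies are known for several families defined by bounds on the weights or on their total [4]–[6]. Sharp non-adaptive thresholds are known for pooled data over a fixed alphabet [7]. For two coins of weight one, Florin, Ho, and Jiang [8] found the adaptive worst-case optimum, about $1.266\log_2 n$; see [9] for exact finite bounds.

The closest earlier result is that of Han, Rajan, Frazier, and Jedynak [10]. For locating i.i.d. objects of equal weight under entropy loss, they give a non-adaptive policy within a factor $2$ of the optimum. The analogous question for Gaussian multiple-access channels with feedback is treated in [11], [12]. Each of these works concerns a specific family. We know of no earlier comparison that holds for every prior and every set of weights.

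Our main tool is in the spirit of inverse Littlewood–Offord theory [13] and of the comparison between concentration and the number of subset sums in [14]. We need a statement that covers all concentration probabilities and has the exact leading constant, and we prove it from scratch.

In applications such as traffic monitoring [15], sources have unequal and correlated loads, and adaptivity costs delay. Our results bound what that delay can buy.

### B. Main Contributions

Let $K$ be the number of possible weights. Their magnitudes play no role.

- For every prior, $(2+\varepsilon)T+O_\varepsilon(\ln nK)$ random weighings do as well as $T$ adaptive ones, up to a small additional error probability (Theorem 2). The factor $2$ is optimal among all non-adaptive strategies (Theorem 1).
- For independent weights with arbitrary, possibly different, laws, the factor is $1+\varepsilon$ (Theorem 3).
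- For the problem of [1] with any $n,d,k$, random weighing is an error-free strategy whose expected cost is at most $1+\varepsilon$ times the optimum, plus $O_\varepsilon(\ln nK)$ (Theorem 4).
- The same holds separately for every multiset of weights (Theorem 5). For a fixed multiset of nonzero weights, we identify the optimal coefficient of $\ln n$ to first order (Theorem 6).

## II. Setup and Notations

Fix $n\ge2$ and a set $A$ of $K\ge2$ integers. Let $N=\{1,\dots,n\}$ and $L=\ln(nK)$. A *configuration* is a vector $w\in A^n$. For $S\subseteq N$, let $w(S)=\sum_{i\in S}w_i$, and let $w_S$ be the restriction of $w$ to $S$.

Entropies are in nats, and $\varepsilon,\delta\in(0,1)$. The letter $C$ denotes an absolute constant, and $C_\varepsilon$, $C_u$ denote constants that depend only on the subscript. Their values may change between occurrences.

A strategy $\Psi$ is a decision tree whose inner nodes weigh subsets and whose leaves name configurations. For a fixed prior, randomization does not help. Let $\mathcal C_T$ be the set of configurations on which $\Psi$ stops within $T$ weighings and is correct. On such a configuration, we pad the weighed sets to a sequence $S_1,\dots,S_T$ with empty sets.

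For $\mathcal W\subseteq A^n$, consider the strategies that are correct on all of $\mathcal W$. Let $T_{\rm ave}(\mathcal W)$ be their least expected number of weighings under the uniform prior on $\mathcal W$. Let $T_{\max}(\mathcal W)$ be their least worst-case number.

**Theorem 1.** *There is a sequence of sets $\mathcal W\subseteq\{0,1\}^n$ and integers $T$, with $T/\ln n\to\infty$ and $T_{\max}(\mathcal W)\le T$, such that the following holds for every fixed $\varepsilon$. Any non-adaptive strategy with at most $(2-\varepsilon)T$ weighings identifies a uniform member of $\mathcal W$ with probability $o(1)$.*

*Proof:* Let $p\to\infty$ be prime, $T=\lceil\ln^2p\rceil$, and $I=\{1,\dots,(p-1)/2\}\subset\mathbb Z_p$. Take $T$ blocks of coins, each indexed by $\mathbb Z_p$. Let $X_0=1$, and let $X_1,\dots,X_T$ be independent and uniform on $I$. In block $t$, give weight $1$ to the set $X_{t-1}(X_t+I)$ and weight $0$ to the rest.

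Weighing the set $X_{t-1}I$ in block $t$ returns $(p-1)/2-X_t$. Thus $T$ adaptive weighings suffice, and there are $|I|^T$ distinct configurations.

Fix $S\subseteq\mathbb Z_p$. For $(\alpha,\beta)$ uniform on $\mathbb Z_p^*\times\mathbb Z_p$, the map $y\mapsto\alpha(\beta+y)$ sends any two distinct points to a uniform pair of distinct points. So $|S\cap\alpha(\beta+I)|$ has the hypergeometric variance, which is at most $p/4$. The event $(\alpha,\beta)\in I^2$ has probability at least $1/5$, so the variance conditioned on it is at most $2p$.

Now fix $m\le(2-\varepsilon)T$ weighings. Let $Y\in\mathbb Z^m$ be the contribution of blocks $2,\dots,T$ to their outcomes. Each coordinate of $Y$ has variance at most $2T^2p$. With probability at least $1-1/T$, the vector $Y$ therefore lies in a fixed ball of radius $\sqrt{2mT^3p}$. This ball has at most $(CT^3p)^{m/2}$ integer points. Since $Y$ and $X_1$ determine the outcomes, the success probability is at most
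$$\frac1T+\frac{p\,(CT^3p)^{m/2}}{|I|^T}=o(1).\qquad\square$$

## III. Proposed Weighing Strategy

The strategy weighs independent, uniformly random subsets of $N$. A configuration *survives* as long as it agrees with all outcomes. After $m$ weighings, the strategy names a survivor of largest prior probability.

If the prior is uniform on $\mathcal W$, the strategy can instead stop as soon as only one member of $\mathcal W$ survives. This version never errs. We denote its expected number of weighings by $T_{\rm rand}(\mathcal W)$. Clearly, $T_{\rm rand}(\mathcal W)\ge T_{\rm ave}(\mathcal W)$.

For an integer vector $x$ and a uniformly random set $R$ of its indices, let
$$\sigma(x)=-\ln\max_y\Pr[x(R)=y].$$
For nonzero $x\in\mathbb Z^n$, we have $\ln2\le\sigma(x)\le n\ln2$. If the true configuration is $w$, then a rival $w'$ survives $m$ weighings with probability at most $e^{-m\sigma(w'-w)}$. It is thus enough to count rivals according to $\sigma$. (All lemmas are proved in the appendix.)

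**Lemma 1.** *Let $w$ be the true configuration, and let $\mathcal R\subseteq A^n\setminus\{w\}$. Suppose that, for every $s\ge\ln2$, at most $e^{\Gamma s}$ members $w'$ of $\mathcal R$ have $\sigma(w'-w)\le s$. Then the probability that some member of $\mathcal R$ survives $m$ weighings is at most $nK\,2^{\Gamma-m}$.*

**Example 1.** Let $A=\{0,1\}$, and consider the rivals in $\mathcal C_T$ that differ from $w$ in $j$ places. Each of their outcomes under $\Psi$ is within $j$ of the weight of the same set under $w$. So there are at most $(2j+1)^T$ such rivals. Each survives one random weighing with probability $O(j^{-1/2})$. For large $j$, these quantities balance at about $2T$ weighings.

For general weights, the number of differing places determines neither quantity. The next section supplies a replacement for it.

## IV. Analysis of the Proposed Strategy

### A. Sketches of Difference Vectors

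Fix $x\in\mathbb Z^n$. For *rates* $c\in[0,\infty)^n$, let $P_c$ be the law of $\sum_i x_i(U_i-U_i')$, where $U_i,U_i'$ are independent Poisson variables of mean $c_i/2$. With $d\theta$ the uniform probability measure on $[0,2\pi]$,
$$P_c(y)=\int\cos(y\theta)\exp\Big(-\sum_ic_i(1-\cos x_i\theta)\Big)d\theta. \tag{1}$$
Thus $P_c$ is symmetric and is largest at $0$. Define
$$\Phi(c)=-\ln P_c(0),\qquad f_c(y)=\frac{P_c(y)}{P_c(0)},\qquad q_c(y)=-\ln f_c(y)\in[0,\infty].$$
We omit $c$ when it is clear, and write $\mathbf 1_F$ for the indicator vector of a set $F$. Since entropy is at most cross-entropy, every finitely supported integer random variable $Z$ satisfies
$$H(Z)\le\Phi+\mathbb E\,q(Z). \tag{2}$$

The next lemma shows that $q$ behaves like a quadratic form. Part (i) and the monotonicity in (ii) are due to Regev and Stephens-Davidowitz [16] for lattice Gaussians, and to Price [17] for walks on finite abelian groups. We give a short proof using Ginibre's duplication of variables [18]. Part (v) is a standard Fourier bound.

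**Lemma 2.**

*(i) $q(y+z)+q(y-z)\le2q(y)+2q(z)$.*

*(ii) $q_c(y)$ is non-increasing in each $c_i$, and $\partial\Phi/\partial c_i=1-f_c(x_i)\le q_c(x_i)$.*

*(iii) Let $\eta_i$ be independent, bounded, mean-zero integer random variables, and let $q(y_i)<\infty$. Then $\mathbb E\,q(\sum_i\eta_iy_i)\le\sum_i\mathbb E[\eta_i^2]\,q(y_i)$.*

*(iv) If $q_c(y)<1$ and $t\in\{1,2,4,\dots\}$, then $t\,q_{tc}(y)\le q_c(y)/(1-q_c(y))$.*

*(v) $\Phi(\frac14\mathbf 1_N)\le\sigma(x)$.*

The following lemma is our main tool. It says that a walk generated by $O(\sigma(x))$ entries of $x$ controls the remaining entries.

**Lemma 3.** *Let $n\ge1$, let $x\in\mathbb Z^n$ be nonzero, and let $s\ge\sigma(x)$.*

*(a) There are rates $c$, and positive integers $M_i$ for the indices with $x_i\ne0$, such that*
$$\Phi(c)\le(2+\varepsilon)s,\qquad\sum_i\frac1{M_i}\le C\varepsilon^{-3}s,\qquad\sum_{i:M_i>1}M_i\,q_c(x_i)\le\varepsilon s.$$

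*(b) There are rates $c$ and a set $J\subseteq N$ such that*
$$\Phi(c)\le(1+\varepsilon)s,\qquad|J|\le C_\varepsilon s,\qquad\sum_{i\notin J}q_c(x_i)\le\varepsilon s.$$

*In both parts, at most $13s$ rates are nonzero, and all $c_i$ and $M_i$ are integers not exceeding $9n^2$.*

Suppose that $x$ is a difference of two configurations. A triple consisting of $i$, $x_i$, and an integer in $[0,9n^2]$ takes fewer than $e^{5L}$ values. Hence there are at most $e^{5tL}$ lists of at most $t$ such triples.

### B. Arbitrary Priors

**Lemma 4.** *For every strategy $\Psi$, every $w\in A^n$, and every $s\ge\ln2$,*
$$\big|\{w'\in\mathcal C_T\setminus\{w\}:\sigma(w'-w)\le s\}\big|\le\exp\big(((2+\varepsilon)T+C\varepsilon^{-3}L)\,s\big).$$

**Theorem 2.** *Let $\Psi$ be any strategy, and let*
$$m\ge(2+\varepsilon)T+C\varepsilon^{-3}\ln(nK)+\log_2(1/\delta).$$
*For every true configuration $w\in\mathcal C_T$, with probability at least $1-\delta$, no other member of $\mathcal C_T$ survives $m$ random weighings. Consequently, under every prior, the success probability of the proposed strategy is at least that of the best adaptive strategy with $T$ weighings, minus $\delta$.*

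*Proof:* The first claim follows from Lemmas 1 and 4 with $\mathcal R=\mathcal C_T\setminus\{w\}$. For a random configuration $W$, naming a survivor in $\mathcal C_T$ therefore succeeds with probability at least $\Pr[W\in\mathcal C_T]-\delta$. Naming the most probable survivor does at least as well. $\square$

### C. Independent Weights

Fix an integer $u\ge2$. Apply Lemma 3(b), with $u^{-2}$ in place of $\varepsilon$, to a nonzero difference $x$ of configurations with $\sigma(x)\le s$. The resulting *$s$-sketch* consists of the triples $(i,x_i,c_i)$ with $c_i\ne0$ and the pairs $(i,x_i)$ with $i\in J$. It determines $\Phi$, $q$, $J$, and $x_J$.

A vector $y$ *fits* the sketch if
$$y_J=x_J\qquad\text{and}\qquad\sum_{i\notin J}q(y_i)\le s/u^2.$$
There are at most $e^{C_usL}$ different $s$-sketches, and every nonzero difference with $\sigma\le s$ fits one of them.

The next lemma shows that a strategy can beat the rate $s$ only by exploiting dependence between coins. It plays the role that dependence balance [19] plays for feedback channels.

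**Lemma 5.** *Fix an $s$-sketch. Let $W\in\mathcal C_T$ and $V\in A^n$ be random, with $(W-V)_J=x_J$ and $\mathbb E\sum_{i\notin J}q(W_i-V_i)\le s/u^2$. Then*
$$H(W\mid V)\le\frac1u\sum_iH(W_i\mid V_i)+\Big(1+\frac1u\Big)sT.$$

**Theorem 3.** *Let the true configuration have any product law $Q$ on $A^n$. Let $\Psi$ be any strategy, and let*
$$m\ge(1+\varepsilon)T+C_\varepsilon\ln(nK/\delta).$$
*With probability at least $1-\delta$, the true configuration either lies outside $\mathcal C_T$ or is the unique most probable survivor of $m$ random weighings.*

*Proof:* Fix an $s$-sketch and a number $B$. Let $\mathcal R(w)$ be the set of $w'$ such that $Q(w')\ge Q(w)$ and $w-w'$ fits the sketch. Let
$$E=\{w\in\mathcal C_T:|\mathcal R(w)|\ge e^B\},$$
and suppose that $Q(E)=e^{-D}>0$. We claim that
$$B\le\frac{u+1}{u-1}\,sT+4D. \tag{3}$$

Draw $W$ from $Q$ conditioned on $E$, and draw $W'$ uniformly from $\mathcal R(W)$. Then $\mathbb E[-\ln Q(W)]=H(W)+D$. Comparing entropies with cross-entropies against $Q$ and its marginals gives
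$$H(W')\le H(W)+D,\qquad\sum_iH(W_i)\le H(W)+D. \tag{4}$$
The first inequality gives $H(W\mid W')=H(W)+H(W'\mid W)-H(W')\ge B-D$.

Given $W$, draw $V_1,\dots,V_n$ independently, with $V_i$ following the conditional law of $W_i'$ given $W_i$. Each pair $(W_i,V_i)$ has the law of $(W_i,W_i')$. Hence Lemma 5 applies, and
$$h:=\sum_iH(W_i\mid V_i)\ge H(W\mid W')\ge B-D.$$
By the second inequality in (4) and $H(V)\le\sum_iH(V_i)$,
$$H(W\mid V)=H(W)+\sum_iH(V_i\mid W_i)-H(V)\ge h-D.$$
Lemma 5 now gives $(1-1/u)h\le(1+1/u)sT+D$. This implies (3).

Let $s$ range over the grid $(1+1/u)^j\ln2$, $0\le j\le un$, whose last point exceeds $n\ln2$. For each grid point and each $s$-sketch, take
$$D_0=C_usL+\ln(4un/\delta),\qquad B=\frac{u+1}{u-1}\,sT+4D_0.$$
By (3), $Q(E)\le e^{-D_0}$. So the union of all these sets $E$ has probability at most $\delta/2$.

Let $w\in\mathcal C_T$ lie outside this union. Round any given $s\le n\ln2$ up to the grid and sum over sketches. This shows that $\{w'\ne w:Q(w')\ge Q(w)\}$ satisfies the hypothesis of Lemma 1 with
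$$\Gamma=\frac{(u+1)^2}{u(u-1)}\,T+C_u\ln(nK/\delta).$$
Choose $u$ so that the coefficient of $T$ is at most $1+\varepsilon$. Lemma 1 then bounds the remaining failure probability by $\delta/2$. $\square$

### D. Known Total Weight

**Theorem 4.** *Let $0<d<nk$, and let $\mathcal W=\{w\in\{0,\dots,k\}^n:w(N)=d\}$. Then*
$$T_{\rm rand}(\mathcal W)\le(1+\varepsilon)\,T_{\rm ave}(\mathcal W)+C_\varepsilon\ln(n(k+1)).$$

*Proof:* Here $K=k+1$. Let $a_j$ be the number of configurations of total weight $j$. This sequence is a convolution of log-concave sequences, so it is log-concave. For $z=a_d/a_{d+1}$, the sequence $a_jz^j$ is therefore largest at $j=d$. The product law $Q(w)\propto z^{w(N)}$ is constant on $\mathcal W$, and $Q(\mathcal W)\ge1/(nk+1)$.

Let $\Psi$ be optimal for $\mathcal W$. We may assume that it makes at most $n$ weighings, because a weighing that depends linearly on earlier ones can be skipped. Let $T(w)$ be its number of weighings on $w$.

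Apply Theorem 3 for $T=0,\dots,n$ with $\delta=(nK)^{-3}$, and condition on $\mathcal W$. Except with probability $(n+1)(nk+1)\delta\le1/(nK)$, a single member of $\mathcal W$ survives after $(1+\varepsilon)T(W)+C_\varepsilon L$ weighings.

In the exceptional case, each further weighing removes each of the at most $K^n$ rivals with probability at least $1/2$. So $O(n\ln K)$ further weighings suffice in expectation. This case contributes $O(1)$ to $T_{\rm rand}(\mathcal W)$. $\square$

## V. Configurations of a Known Type

A *type* is the set $\mathcal W$ of all rearrangements of a non-constant integer vector. Type-I and Type-II in [1] are the types of $(2,0,\dots,0)$ and $(1,1,0,\dots,0)$. We take $A$ to be the set of weights that occur, so that $L\le2\ln n$.

### A. Average-Case Setting

A type with many distinct weights can be far from every product law. The next lemma replaces independence. It uses the fact that a type is closed under exchanging two coins.

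**Lemma 6.** *Let $\mathcal W$ be a type and let $w\in\mathcal W$. Suppose that, for every $t\ge1$, at most $e^{\Gamma_0t}$ members $w'$ of $\mathcal W$ have $\sigma(w'-w)\le t$. Let $W\in\mathcal W$ be random, and suppose that $W-w$ always fits a given $s$-sketch. Then*
$$\sum_iH(W_i)\le C(\Gamma_0s+L).$$

**Theorem 5.** *For every $n$ and every type $\mathcal W$,*
$$T_{\rm rand}(\mathcal W)\le(1+\varepsilon)\,T_{\rm ave}(\mathcal W)+C_\varepsilon\ln n.$$
*Moreover, $T_{\rm rand}(\mathcal W)\le C\,T_{\rm ave}(\mathcal W)$.*

*Proof:* Let $\Psi$ be optimal, and let $T=\lfloor(1+\varepsilon)T_{\rm ave}(\mathcal W)\rfloor$. By Markov's inequality, $\mathcal C_T$ contains at least a fraction $\varepsilon/2$ of $\mathcal W$. Average over all relabelings of the coins. This shows that, for every $\mathcal R\subseteq\mathcal W$, some relabeled copy of $\Psi$ satisfies
$$|\mathcal R\cap\mathcal C_T|\ge(\varepsilon/2)|\mathcal R|. \tag{5}$$
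Fix $w\in\mathcal W$. By (5) and Lemma 4, the hypothesis of Lemma 6 holds with $\Gamma_0=3T+C_\varepsilon L$.

Take $u=\lceil2/\varepsilon\rceil$ and fix an $s$-sketch. Let $\mathcal R$ be the set of $w'\in\mathcal W$ such that $w'-w$ fits it, and suppose that $\mathcal R$ is nonempty. Relabel $\Psi$ as in (5), and let $W$ be uniform on $\mathcal R\cap\mathcal C_T$. Lemma 5 with $V=w$, together with Lemma 6, gives
$$\ln|\mathcal R|\le\ln\frac2\varepsilon+\frac{C(\Gamma_0s+L)}u+\Big(1+\frac1u\Big)sT\le\big((1+C\varepsilon)T+C_\varepsilon L\big)s.$$
Summing over sketches, we see that Lemma 1 applies to $\mathcal W\setminus\{w\}$ with $\Gamma=(1+C\varepsilon)T+C_\varepsilon L$. Summing its tail bound gives $T_{\rm rand}(\mathcal W)\le\Gamma+CL$. Rescaling $\varepsilon$ proves the first claim.

For the second claim, it suffices to show that $T_{\rm ave}(\mathcal W)\ge\frac12\log_2n$. A correct strategy must separate every two coins of different weights, since otherwise they could be exchanged. So it makes at least $\log_2K$ weighings, which is enough if $K\ge\sqrt n$.

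If $K<\sqrt n$, some weight occurs more than $\sqrt n$ times. Reveal all coins except those of this weight and one randomly chosen other coin. The odd coin is uniform over more than $\sqrt n$ positions, and each weighing now has at most two outcomes. The bound follows. $\square$

### B. Worst-Case Setting and the Optimal Coefficient

We now turn to the regime of [1], where the nonzero weights are fixed and $n$ grows. Let $v=(v_1,\dots,v_r)$ have nonzero integer entries. Let $\mathcal W_n$ be the type of $(v,0,\dots,0)\in\mathbb Z^n$, and define
$$\kappa(v)=\max_{\emptyset\ne S\subseteq\{1,\dots,r\}}\frac{|S|}{\sigma(v_S)}.$$

**Theorem 6.** *For every $v$,*
$$(1-\varepsilon)\kappa(v)-C_\varepsilon\le\liminf_{n\to\infty}\frac{T_{\rm ave}(\mathcal W_n)}{\ln n}\le\limsup_{n\to\infty}\frac{T_{\max}(\mathcal W_n)}{\ln n}\le\kappa(v).$$
*In particular, both coefficients are $(1+o(1))\kappa(v)$ along any sequence with $\kappa(v)\to\infty$.*

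*Proof:* A *placement* assigns the labels $1,\dots,r$ to distinct coins.

*Upper bound.* Fix $\gamma>0$ and draw $m=\lceil(\kappa+\gamma)\ln n\rceil$ random subsets. Suppose that the placements consistent with some outcome vector together use more than $Br$ coins. Then we can choose $B$ of these placements in succession, each using a coin that the earlier ones do not use.

Suppose that a placement puts the labels in $S\ne\emptyset$ on new coins. Given the memberships of the old coins in the $m$ subsets, it is consistent with probability at most $e^{-m\sigma(v_S)}$. Moreover, $n^{|S|}e^{-m\sigma(v_S)}\le n^{-\gamma\ln2}$. There are at most $2^{rm}=n^{O(1)}$ outcome vectors. So the probability that such a sequence exists is at most
$$2^{rm}\big(2^r(Br)^rn^{-\gamma\ln2}\big)^B.$$
This is $o(1)$ for a large constant $B=B(v,\gamma)$. Fix subsets for which no such sequence exists. Weigh them, and then weigh the at most $Br$ remaining candidate coins singly. Let $\gamma\to0$.

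*Lower bound.* Let $S$ attain $\kappa$, and let $s=\sigma(v_S)$. Apply Lemma 3(b) to $v_S$ with parameter $u^{-2}$, obtaining $c$ and $J\subseteq S$. Let $\pi$ be a uniform placement, $W$ its configuration, and $S_1,\dots,S_\tau$ the sets weighed by an optimal strategy.

Let $I$ contain each label of $S\setminus J$ independently with probability $1/u$. Let $Y$ consist of $I$ and the positions of all labels in $I$, in $J$, or outside $S$. Then
$$H(W\mid Y)\ge(1-1/u)(|S|-|J|)\ln(n-r)-\ln r!.$$
For $t\le\tau$, put
$$Z_t=\sum_{i\in S\setminus J:\ \pi(i)\in S_t}(1-u\mathbf 1_{i\in I})\,v_i.$$
The $t$-th outcome is determined by $Y$, $S_t$, and $Z_t$. Given $Y$, the possible sequences $(Z_1,\dots,Z_\tau)$ therefore determine $W$ and are prefix-free. Their weights $\prod_tP_c(Z_t)$ sum to at most $1$. By the cross-entropy bound, and Lemma 2(iii) applied conditionally on $\pi$,
$$H(W\mid Y)\le\mathbb E\sum_{t\le\tau}\big(\Phi+q(Z_t)\big)\le(1+1/u)\,s\,\mathbb E\tau.$$
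Since $|J|\le C_us$, the lower limit is at least $\frac{u-1}{u+1}(\kappa-C_u)$. Take $u=\lceil2/\varepsilon\rceil$. $\square$

## VI. Comparison Results

The table gives the asymptotic ratio of random weighings to optimal adaptive weighings, when the latter number is much larger than $\ln(nK)$.

| Prior | Criterion | Ratio |
|---|---|---|
| Arbitrary | Same error probability, up to $o(1)$ | At most $2$, and $2$ is attained |
| Independent weights | Same error probability, up to $o(1)$ | At most $1$ |
| Uniform, known total weight | No error, expected cost | $1$ |
| Uniform, known type | No error, expected cost | $1$ |

For the problem of [1], counting gives $T_{\rm ave}\ge\ln|\mathcal W|/\ln(d+1)$. It follows that the third row applies whenever $k\le d\le nk/2$, $d\to\infty$, and $k\le n^{O(1)}$.

Theorem 6 also measures the slack in the type-by-type counting bound of [1]. Take $v=(1,2,\dots,r)$. Any $j$ distinct positive integers have $\sigma\ge\frac32\ln j-C$ [20], and Chebyshev's inequality gives $\sigma(v)\le\frac32\ln r+C$. So the optimal coefficient of $\ln n$ is $(\frac23+o(1))r/\ln r$, while counting outcomes gives only $(\frac12+o(1))r/\ln r$.

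The additive logarithmic term in Theorems 4 and 5 cannot be removed. For two coins of weight one, each random weighing has outcome law $(\frac14,\frac12,\frac14)$, which carries $3/2$ bits. Hence $T_{\rm rand}\ge(\frac43-o(1))\log_2n$, whereas about $1.266\log_2n$ adaptive weighings suffice [8]. For this reason, our results do not give the exact coefficient for a small fixed $d$. They also concern only the number of weighings; we do not give an efficient way to find the best survivor.

## Appendix: Proofs of Lemmas

*Proof of Lemma 1:* We may assume that $m\ge\Gamma$. List the values of $\sigma(w'-w)$ over $\mathcal R$ as $\sigma_1\le\sigma_2\le\cdots$. The hypothesis gives $j\le e^{\Gamma\sigma_j}$, so $e^{-m\sigma_j}\le2^{\Gamma-m}/j$. Finally, $\sum_{j\le K^n}1/j\le1+n\ln K\le nK$. $\square$

*Proof of Lemma 2:* Write $P=P_c$.

(i) Use (1) to write $P(y)P(z)$ as a double integral, and substitute $(\theta,\theta')=(\alpha+\beta,\alpha-\beta)$. This map preserves the uniform measure on the torus. The product of the two exponential factors becomes
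$$D(\alpha,\beta)=e^{-2\sum_ic_i}\exp\Big(2\sum_ic_i\cos(x_i\alpha)\cos(x_i\beta)\Big).$$
This kernel is even in each variable. Expanding the exponential shows that it is positive semidefinite. Put $B(a,b)=\iint\cos(a\alpha)\cos(b\beta)D\,d\alpha\,d\beta$. Then $P(y)P(z)=B(y+z,y-z)$, and in particular $B(a,a)=P(a)P(0)$. The Cauchy–Schwarz inequality gives
$$P(y)^2P(z)^2\le P(y+z)P(y-z)P(0)^2,$$
which is (i).

(ii) Differentiating (1) gives $\partial P(y)/\partial c_i=\frac12(P(y+x_i)+P(y-x_i))-P(y)$. At $y=0$, this is the formula for $\partial\Phi/\partial c_i$. It also gives
$$\frac{\partial f(y)}{\partial c_i}=\frac{f(y+x_i)+f(y-x_i)}2-f(y)f(x_i).$$
The right side is nonnegative by (i) and the AM–GM inequality.

(iii) If $q(y)$ and $q(z)$ are finite, then (i) shows that $j\mapsto q(y+jz)-j^2q(z)$ is finite and concave on $\mathbb Z$. For a mean-zero $\eta$, Jensen's inequality gives $\mathbb E\,q(y+\eta z)\le q(y)+\mathbb E[\eta^2]q(z)$. Apply this to one summand at a time.

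(iv) All sums below run over $z$ in the support of $P$, which is a subgroup containing $y$. They converge absolutely by (i) and the bound $P(z)q(z)\le1$. We use $P_{2c}=P*P$ and the inequality $(a-b)^2\le\frac12(a^2-b^2)\ln(a/b)$ for $a,b>0$. Then
$$\begin{aligned}
2\big(P_{2c}(0)-P_{2c}(y)\big)&=\sum_z\big(P(z)-P(z+y)\big)^2\\
&\le\frac12\sum_z\big(P(z)^2-P(z+y)^2\big)\big(q(z+y)-q(z)\big)\\
&=\frac12\sum_zP(z)^2\big(q(z+y)+q(z-y)-2q(z)\big)\\
&\le q(y)\,P_{2c}(0).
\end{aligned}$$
Thus $f_{2c}(y)\ge1-q_c(y)/2$, and so $q_{2c}(y)\le q_c(y)/(2-q_c(y))$. Doubling the rates therefore reduces $q/(1-q)$ by a factor of at least $2$. Iteration gives (iv).

(v) Fourier inversion gives $e^{-\sigma(x)}\le\int\prod_i|\cos(x_i\theta/2)|\,d\theta$. Now use $|\cos(t/2)|\le e^{-(1-\cos t)/4}$. $\square$

*Proof of Lemma 3:* By Lemma 2(ii), $\Phi$ is non-decreasing, and its partial derivatives are non-increasing in every rate. We use these facts throughout.

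*Step 1: Depths.* The following notion is modeled on the edge strengths of Benczúr and Karger [21]. Let $F_1=\{i:x_i\ne0\}$. For $j\ge2$, call $F\subseteq F_1$ *$j$-closed* if
$$q_{2^{-j}\mathbf 1_F}(x_i)\le\tfrac12\qquad\text{for all }i\in F.$$
Let $F_j$ be the union of all $j$-closed sets. By monotonicity, $F_j$ is $j$-closed and $F_{j}\subseteq F_{j-1}$. The *depth* of $i\in F_1$ is $\ell_i=\max\{j:i\in F_j\}$.

At rates $2^{-j}\mathbf 1_{F_j}$, all the Poisson variables vanish with probability at least $e^{-n2^{-j}}$. For $j\ge2$ and $i\in F_j$, this gives $e^{-1/2}\le f(x_i)\le e^{n2^{-j}}-1$. Hence $2^{\ell_i}\le3n$.

Call $t$ *dyadic* if $\log_2t$ is an integer. By Lemma 2(iv), for $j\ge2$ and dyadic $t\ge2^{-j}$,
$$q_{t\mathbf 1_{F_j}}(x_i)\le2^{-j}/t\qquad(i\in F_j). \tag{6}$$

Next, we show that
$$\sum_{i\in F_1}2^{-\ell_i}\le6s. \tag{7}$$
A set $F$ with $F_j\subsetneq F\subseteq F_{j-1}$ is not $j$-closed. So some $i\in F$ has $q_{2^{-j}\mathbf 1_F}(x_i)>\frac12$, and monotonicity forces $i\notin F_j$. Removing $i$ lowers $\Phi(2^{-j}\mathbf 1_F)$ by at least $(1-e^{-1/2})2^{-j}$. Repeating this gives
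$$\Phi(2^{-j}\mathbf 1_{F_{j-1}})-\Phi(2^{-j}\mathbf 1_{F_j})\ge(1-e^{-1/2})\,2^{-j}\,|F_{j-1}\setminus F_j|.$$
For $j\ge2$, the left sides are drops of $\Phi$ along disjoint parts of one decreasing chain of rate vectors. Their sum is at most $\Phi(\frac14\mathbf 1_N)\le s$. This proves (7).

*Step 2: Few generators.* Start with $G=\emptyset$, and scan $F_1$ in order of non-increasing depth. Add $i$ to $G$ if $q_{\frac14\mathbf 1_G}(x_i)>\frac12$ for the current $G$.

Let $\langle\cdot\rangle$ denote the average over $\theta$ with density proportional to the exponential factor in (1) at rates $\frac14\mathbf 1_G$. Then $\langle\cos x_i\theta\rangle=f(x_i)$. Adding $i$ raises $\Phi(\frac14\mathbf 1_G)$ by
$$-\ln\big\langle e^{-(1-\cos x_i\theta)/4}\big\rangle\ge\frac{1-e^{-1/2}}2\,\langle1-\cos x_i\theta\rangle\ge\frac{(1-e^{-1/2})^2}2>\frac1{13}.$$
So the final set has $|G|\le13s$. Every $i\in F_1\setminus G$ satisfies $q_{\frac14\mathbf 1_{G_i}}(x_i)\le\frac12$, where $G_i=\{g\in G:\ell_g\ge\ell_i\}$.

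Let $a$ be the least integer with $2^{-a}\le\varepsilon/17$. Suppose that we have an integer $b$, a non-decreasing integer function $\nu$ with $\nu(b)\ge a$, and rates $\bar c$ such that
$$q_{\bar c}(x_i)\le2^{-\nu(\ell_i)}\qquad(i\in F_b). \tag{8}$$
Define $c_g=2^{\nu(\ell_g)-a}$ for $g\in G\cap F_b$, and $c_g=0$ otherwise. Then
$$\Phi(c)\le\Phi(\bar c)+13\cdot2^{-a}s,\qquad q_c(x_i)\le2^{a-\nu(\ell_i)}\quad(i\in F_b\setminus G). \tag{9}$$
The first bound holds because $\Phi(c)\le\Phi(\bar c+c)\le\Phi(\bar c)+\sum_gc_g\,q_{\bar c}(x_g)$. The second follows from $c\ge2^{\nu(\ell_i)-a}\mathbf 1_{G_i}$ and Lemma 2(iv).

*Step 3: Part (a).* Put $E_j=F_{j+a}$. Start from the rates $\frac14\mathbf 1_{F_1}$. At stage $j=3,4,\dots$, double the rates on $E_j$ from $2^{j-5}$ to $2^{j-4}$. Let $\bar c$ be the final rates. We charge each stage to a drop of $\Phi$ at a correspondingly small rate.

For $\lambda\in[1,2]$ and $i\in E_j$, let $z=q_{\lambda2^{-j}\mathbf 1_{E_j}}(x_i)$. By (6), $z\le2^{-a}$. Lemma 2(iv) and the bound $1-e^{-z}\ge z(1-z)$ give
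$$2^{j-5}\,q_{\lambda2^{j-5}\mathbf 1_{E_j}}(x_i)\le\frac{2^{-j}z}{1-z}\le\frac{2^{-j}(1-e^{-z})}{(1-2^{-a})^2}.$$
Sum over $i\in E_j$ and integrate over $\lambda$. By Lemma 2(ii), the left side bounds the increase of $\Phi$ at stage $j$, since rates outside $E_j$ only decrease $q$. That increase is thus at most
$$(1-2^{-a})^{-2}\big[\Phi(2^{1-j}\mathbf 1_{E_j})-\Phi(2^{-j}\mathbf 1_{E_j})\big].$$
The brackets for $j\ge3$ are again drops along one decreasing chain below $\frac14\mathbf 1_N$, so they sum to at most $s$. Hence
$$\Phi(\bar c)\le s+(1-2^{-a})^{-2}s\le(2+4\cdot2^{-a})s.$$

Take $b=3a+4$. For $i\in F_b$, we have $\bar c\ge2^{\ell_i-a-4}\mathbf 1_{F_{\ell_i}}$. So (6) gives (8) with $\nu(\ell)=2\ell-a-4$. By (9), $\Phi(c)\le(2+\varepsilon)s$.

Put $M_i=2^{\ell_i-b}$ for $i\in F_b\setminus G$, and $M_i=1$ for the other $i\in F_1$. By (7) and (9),
$$\sum_i\frac1{M_i}\le(13+6\cdot2^b)s\le C\varepsilon^{-3}s,\qquad\sum_{i:M_i>1}M_i\,q_c(x_i)\le6\cdot2^{-a}s\le\varepsilon s.$$

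*Step 4: Part (b).* Take $b=1+8(2a+2)2^a$, and let $\varphi(t)=\Phi(t\mathbf 1_{F_b})$. This function is concave. Let $t\in[2^{-b},\frac14]$ and $t'\ge\frac14$ be dyadic. For $i\in F_b$, we have $z=q_{t\mathbf 1_{F_b}}(x_i)\le\frac12$, and so $z/(1-z)\le4(1-e^{-z})$. By Lemma 2(ii) and (iv),
$$\varphi(2t')-\varphi(t')\le t'\varphi'(t')\le4t\varphi'(t)\le8\big(\varphi(t)-\varphi(t/2)\big).$$
Averaging over the $b-1$ values of $t$ bounds the left side by $8s/(b-1)$. There are $2a+2$ doublings from $\frac14$ to $2^{2a}$. So $\bar c=2^{2a}\mathbf 1_{F_b}$ satisfies $\Phi(\bar c)\le(1+2^{-a})s$.

By (6), condition (8) holds with $\nu(\ell)=\ell+2a$. Let $J=G\cup(F_1\setminus F_b)$. Then (7) and (9) give
$$\Phi(c)\le(1+\varepsilon)s,\qquad|J|\le(13+6\cdot2^b)s,\qquad\sum_{i\notin J}q_c(x_i)\le6\cdot2^{-a}s\le\varepsilon s.$$

In both parts, every nonzero $c_i$ and every $M_i$ is an integer at most $4^{\ell_i}\le9n^2$. $\square$

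*Proof of Lemma 4:* We encode each $w'$ in the set. Let $x=w'-w$, and take $c$ and $M_i$ from Lemma 3(a) with parameter $\varepsilon/4$. Let $S_1,\dots,S_T$ be the sets that $\Psi$ weighs on $w'$. Let $I$ contain each $i$ with $x_i\ne0$ independently with probability $1/M_i$, and put
$$Z_t=\sum_{i\in S_t:\ x_i\ne0}(1-M_i\mathbf 1_{i\in I})\,x_i.$$
The coefficient of $x_i$ has mean $0$ and variance $M_i-1$, and it vanishes if $M_i=1$. So Lemma 2(iii) gives $\mathbb E\,q(Z_t)\le\varepsilon s/4$. By Markov's inequality, some choice of $I$ satisfies both
$$|I|\le C\varepsilon^{-3}s\qquad\text{and}\qquad\sum_tq(Z_t)\le\tfrac34\varepsilon sT.$$

Record the list of triples $(i,x_i,c_i)$ with $c_i\ne0$, the list of triples $(i,x_i,M_i)$ with $i\in I$, and the sequence $Z_1,\dots,Z_T$. Since
$$w'(S_t)=w(S_t)+\sum_{i\in S_t\cap I}M_ix_i+Z_t,$$
this record lets us replay $\Psi$ on $w'$ one weighing at a time. Hence it determines $w'$.

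The two lists can be chosen in at most $\exp(C\varepsilon^{-3}sL)$ ways. They determine $P_c$, and every recorded sequence has $\prod_tP_c(Z_t)\ge e^{-(2+\varepsilon)sT}$. So at most $e^{(2+\varepsilon)sT}$ sequences occur with given lists. $\square$

*Proof of Lemma 5:* Let $I$ contain each coin independently with probability $1/u$, independently of $(W,V)$. Then
$$H(W_I\mid V,I)\le\frac1u\sum_iH(W_i\mid V_i).$$
Let $S_1,\dots,S_T$ be the sets that $\Psi$ weighs on $W$, and put
$$Z_t=\sum_{i\in S_t\setminus J}(1-u\mathbf 1_{i\in I})(W_i-V_i).$$
We have
$$W(S_t)=V(S_t)+x(S_t\cap J)+u\sum_{i\in(S_t\cap I)\setminus J}(W_i-V_i)+Z_t.$$
Thus $V$, $I$, $W_I$, and $Z_1,\dots,Z_T$ let us replay $\Psi$, and they determine $W$. It follows that
$$H(W\mid V)\le H(W_I\mid V,I)+\sum_tH(Z_t).$$
The sets $S_t$ are functions of $W$. Applying Lemma 2(iii) conditionally on $(W,V)$ gives $\mathbb E\,q(Z_t)\le(u-1)s/u^2$. Since $\Phi\le(1+u^{-2})s$, inequality (2) gives $H(Z_t)\le(1+1/u)s$. $\square$

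*Proof of Lemma 6:* Let $\Phi$ and $q$ belong to the sketch, so that $\Phi\le2s$. For any integer vector $y$, the quantity $\sigma(y)$ is the min-entropy of $\sum_i\pm y_i$ with independent uniform signs. Hence (2) and Lemma 2(iii) give
$$\sigma(y)\le\Phi+\sum_iq(y_i). \tag{10}$$

Write $W_i=w_{\pi(i)}$, where the random permutation $\pi$ fixes exactly those $i$ with $W_i=w_i$. For $i\notin J$, draw $\pi'(i)$ independently with the law of $\pi(i)$, and put $V_i=w_{\pi'(i)}$. Since $W_J$ is constant, $h:=\sum_iH(W_i)=H(V)$. Let $\beta=\sum_{i\notin J}q(V_i-w_i)$, so that $\mathbb E\beta\le s$.

Draw an arc $i\to\pi'(i)$ whenever $\pi'(i)\ne i$. Call it *heavy* if at least three other arcs have the same head, and *light* otherwise. Because $\pi$ is a permutation, the expected number of arcs entering any coin is at most $1$. So, given $\pi'(i)$, the arc from $i$ is heavy with probability at most $1/3$.

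*Light arcs.* Each coin meets at most four light arcs, so a fixed greedy rule splits these arcs into seven matchings. Let $t=\min\{n,1+\lfloor\Phi+2\beta\rfloor\}$. Then $\mathbb Et\le Cs$.

Exchange the weights of $w$ along any subset of one matching $M$. By (10), the result is a member $w'$ of $\mathcal W$ with $\sigma(w'-w)\le t$. Different subsets give different members, so $2^{|M|}\le e^{\Gamma_0t}$.

The tails of $M$ and their values $V_i$ are determined by two things: the fully exchanged configuration, and which of its $2|M|$ changed positions are tails. Given $t$, this leaves at most $e^{3\Gamma_0t}$ possibilities. So the tails of all light arcs, together with their values, have entropy at most $\ln n+21\Gamma_0\,\mathbb Et$.

The expected number of light arcs is at most $C\Gamma_0s$. Each arc is light with conditional probability at least $2/3$. With $p_i=\Pr[V_i\ne w_i]$, we get $\sum_ip_i\le C\Gamma_0s$.

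*Heavy arcs.* Let $U_i=V_i$ if $i$ is the tail of a heavy arc, and let $U_i=*$ otherwise. For $a\ne w_i$, we have $\Pr[U_i=a]\le\frac13\Pr[V_i=a]$. Consider the law that gives mass $\frac12\Pr[V_i=a]$ to each $a\ne w_i$, and mass $1-p_i/2$ to $*$. Cross-entropy against this law gives
$$H(U_i)\le\tfrac13H(V_i)+2p_i.$$

The light and heavy data together determine $V$. Therefore $h\le h/3+C(\Gamma_0s+L)$, and the lemma follows. $\square$
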